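# Non-Convex Stochastic Optimization in Fixed Dimension: Beating the $\varepsilon^{-4}$ Rate, with Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGD and its adaptive and momentum variants find an $\varepsilon$-stationary point of a smooth non-convex function with $\tilde O(\varepsilon^{-4})$ stochastic gradients. The standard matching lower bound lets the dimension grow as $\varepsilon$ decreases. We study the problem when the dimension $d$ is fixed. We show that the rate $\tilde O(\varepsilon^{-2})$, which is the cost of estimating a single gradient, is achievable if and only if $d\le3$. The exponent $4$ can be improved for every $d\le7$ and cannot be improved for any $d\ge12$. If the initial sublevel set is bounded, it can be improved in every dimension. In that case our algorithm has exponent
$$2+\frac{2d(d-1)}{d^2+7d-12}=4-\frac{16}{d}+O(d^{-2})\qquad(d\ge8),$$
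and for all $d\ge12$ we prove that this is within $\min\{1/400,\,16/d^3\}$ of the best exponent of any randomized algorithm. The algorithm uses a warm start based on fractal percolation. The lower bounds hold for additive Gaussian noise.

## I. Introduction

Consider the non-convex stochastic problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is bounded below, has a Lipschitz gradient, and is accessible only through unbiased gradient estimates with bounded second moment. The goal is an $\varepsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\varepsilon$.

SGD reaches this goal with $O(\varepsilon^{-4})$ estimates [1]. The same rate holds, up to logarithms, for AdaGrad [2]. Shen *et al.* [3] extend it to AdaUSM, which combines weighted coordinate-wise AdaGrad with heavy ball or Nesterov momentum. None of these analyses improves the exponent $4$.

This is usually explained by the $\Omega(\varepsilon^{-4})$ lower bound of Arjevani *et al.* [4]. Their hard functions, however, have dimension polynomial in $1/\varepsilon$. They say nothing about a model with a fixed number of parameters that is trained for longer and longer. That is the regime in which a guarantee such as the $O(d\log T/\sqrt T)$ bound of [3] is informative. This leaves the question: *in a fixed dimension, how many stochastic gradients does problem (1) require?*

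We make three contributions.

- We give algorithms that beat the exponent $4$ for all $d\le7$ under the assumptions of [3], and for all $d$ when the initial sublevel set is bounded.
- We prove that $d=3$ is exactly the largest dimension in which $\tilde O(\varepsilon^{-2})$ queries suffice.
- For every $d\ge12$, we prove that the optimal exponent is $4$ under the assumptions of [3]. With a bounded initial sublevel set, we determine it to within $\min\{1/400,\,16/d^3\}$.

We do not close this last gap, and our upper and lower exponents differ substantially for $4\le d\le11$.

**Related Works.** The fixed-dimension theory that we know of concerns exact oracles. Vavasis [5] accelerated gradient descent by a warm start, an idea that Aldous [6] had used for local search. Bubeck and Mikulincer [7] introduced the cut-and-flow and trapping methods. Hollender and Zampetakis [8] simplified trapping and settled dimension two, and Chewi *et al.* [9] treated dimension one. Our bisection step follows [7], and our method for $d\le3$ is a noisy version of the parallel trap of [7], [8].

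Two recent preprints show that the exponent of gradient descent is optimal for exact oracles when $d\ge7$ [10] and when $d\ge6$ [11]. They are the closest relatives of our lower bounds. The idea of hiding a descending path goes back to [5], [6].

Noise changes the problem in two ways. An algorithm no longer sees function values, and the cost of comparing two points grows with their distance. In a hard instance, steep walls are much easier to detect than gentle slopes, so it is not enough to bound the chance of hitting a hidden region. Table I summarizes the results.

**Table I.** Exponent $a$ in the query complexity $\varepsilon^{-a}$. "BS" means that the initial sublevel set is bounded.

| Result | Dimension | BS | Exponent |
|---|---|---|---|
| SGD, AdaGrad, AdaUSM [1]–[3] | any fixed $d$ | no | $\le4$ |
| Lower bound [4] | $\mathrm{poly}(1/\varepsilon)$ | no | $\ge4$ |
| This paper | $d\le3$ | either | $=2$ |
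| This paper | $d\ge4$ | either | $>2$ |
| This paper | $d=4,5,6,7$ | no | $\le\frac{12}5,\frac{20}7,\frac{10}3,\frac{42}{11}$ |
| This paper | $d\ge12$ | no | $=4$ |
| This paper | any fixed $d$ | yes | $<4$ |
| This paper | $d\ge12$ | yes | $2+\frac{2d(d-1)}{d^2+7d-12}$, within $\frac1{400}$ |

## II. Preliminaries

**Notations.** Norms are Euclidean and $v_+=\max\{v,0\}$. The starting point is the origin. The dimension $d$ and the positive parameters $L,\Delta,\sigma,D$ below are fixed and known, and $\varepsilon\to0$. The symbols $O$, $\Omega$, $\lesssim$ and $\asymp$ hide constants independent of $\varepsilon$, and $\tilde O$ also hides powers of $\log(1/\varepsilon)$.

**Assumptions.** The gradient $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. A query at $x$ returns only a vector $g$. Conditionally on the past, it satisfies

- **(A1)** $\mathbb Eg=\nabla f(x)$;
- **(A2)** $\mathbb E\|g\|^2\le\sigma^2$.

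These are the assumptions of [3]. Some results also use

- **(A3)** $\{x:f(x)\le f(0)\}\subseteq\{x:\|x\|\le D\}$.

Every coercive function satisfies (A3) for some $D$.

Let $\mathcal N_d(\varepsilon)$ be the smallest number of queries with which a randomized algorithm finds an $\varepsilon$-stationary point with probability at least $2/3$ on every instance satisfying (A1)–(A2). Let $\mathcal N_d^{\rm b}(\varepsilon)\le\mathcal N_d(\varepsilon)$ be the same quantity under (A1)–(A3). Only queries are counted.

## III. Trapping with a Percolation Warm Start

For the algorithms, replace $f$ by $x\mapsto(L/\varepsilon^2)f(\varepsilon x/L)$. The gradient is then $1$-Lipschitz, and we call $x$ *stationary* if $\|\nabla f(x)\|\le1$. The second moment, gap and radius become
$$S=\sigma^2/\varepsilon^2,\qquad K=\Delta L/\varepsilon^2,\qquad R=DL/\varepsilon.$$

### A. Function Values from Noisy Gradients

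Fix an accuracy $s$ and a closed *root* cube of side $2^n\sqrt{s/d}$. Its dyadic subcubes of side $2^i\sqrt{s/d}$ have *level* $i$, and those of level $0$ are *cells*. For a family $X$ of cells, let $\#_i(X)$ be the number of level-$i$ cubes containing a member of $X$. Define
$$\operatorname{cost}(X)=\sum_{i=0}^n4^i\,\#_i(X).$$
By integrating noisy gradients down the dyadic tree, we can estimate $f$ on all cells of $X$ to accuracy $s$, up to a common additive constant. This takes $\tilde O\big((S/s)\operatorname{cost}(X)\big)$ queries (Lemma 1).

We work with functions $F=f+\pi$, where $\pi$ is a known Lipschitz penalty. Let $\hat F$ be the resulting estimate of $F$. For a point $x$ and a compact set $Y$, the rule $\operatorname{Select}(x,Y)$ evaluates cells covering $Y\cup\{x\}$ and finds a minimizer $y$ of $\hat F$ on $Y$. It returns $y$ if $\hat F(y)\le\hat F(x)-2s$. Otherwise, or if $Y$ is empty, it returns $x$. Its output $x'$ satisfies
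$$F(x')\le F(x),\qquad F(x')\le\inf_YF+4s.\tag{2}$$

### B. Percolation Warm Start

Independent random points are expensive to compare because they are far apart. We use a clustered sample instead.

Let $d\ge4$ and $m\le n$. A *percolation sample* starts with all cubes of level $m$. Each child of a retained cube is retained independently with probability $2^{-(d-2)}$, down to level $0$. The sample consists of the retained cells.

Call a family of cells *spread* if every level-$i$ cube contains at most $2^{i(d-2)}$ of its members. A percolation sample meets any given spread family of $2^{m(d-2)}$ cells with probability at least $1/(m+2)$ (Lemma 2). This is an instance of the link between percolation and capacity due to Lyons [12]. It implies that the region lying well below the best sampled value contains no large spread family. We will show that such a region can be enclosed cheaply.

### C. The Algorithm

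A *task* $(U,F,x)$ consists of a known closed set $U$, a point $x\in U$, and $F=f+\pi$ with $\pi$ known and $\frac14$-Lipschitz. An *exit* is a point $y\in\partial U$ with $F(y)\le F(x)$. An *$s$-descent* is a procedure that returns one of three things and says which:

- a stationary point of $f$;
- an exit;
- a point $y\in U$ with $F(y)\le F(x)-s$.

Normalized mini-batch SGD performs an $s$-descent with $\tilde O(S(1+s))$ queries (Lemma 3). Algorithm 1 uses a few descents to eliminate the third outcome.

---

**Algorithm 1. Percolation trapping** ($d\ge4$)

**Input:** a task $(U,F,x)$, an accuracy $s\ge1$, and a root of level $n$ containing $U$. Set $m=\lfloor nd/(2d-3)\rfloor$.

"Descend" means performing a $9s$-descent on the current task. If it returns a stationary point or an exit, output that point and stop. Otherwise update $x$.

1. **Warm start.** Let $Y$ be the union of the percolation samples specified in Lemma 2. Set $x\leftarrow\operatorname{Select}(x,U\cap Y)$ and descend.
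2. **Enclosure.** Accept one cell containing $x$. Call a level-$i$ cube *full* once it contains $2^{i(d-2)}$ accepted cells, and let $\mathcal C$ be the union of all full cubes. While some untested cell touches $\mathcal C$ and is not contained in it, evaluate that cell. Accept it if it contains a point of $U$ with $\hat F\le\hat F(x)+2s$, and reject it otherwise. At the end, set $U\leftarrow U\cap\mathcal C$.
3. **Bisection.** Start with $Q$ equal to the root and repeat the following. Let $H$ be the hyperplane bisecting a longest side of $Q$. Set $x\leftarrow\operatorname{Select}(x,U\cap H)$ and descend. Replace $Q$ by its closed half containing $x$, and set $U\leftarrow U\cap Q$.

---

### D. Convergence Results

Define
$$\beta_d=\begin{cases}2,&d\le3,\\[2pt]\dfrac{d(d-1)}{2d-3},&d\ge4,\end{cases}\qquad\quad\gamma_d=\min\Big\{1+\frac{\beta_d}2,\ 4-\frac8{\beta_d+4}\Big\}.$$

**Theorem 1.** *For every fixed $d$, an $\varepsilon$-stationary point can be found with probability at least $1-\varepsilon^2$ using*

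1. *$\tilde O(\varepsilon^{-\beta_d})$ queries under (A1)–(A2);*
2. *$\tilde O(\varepsilon^{-\gamma_d})$ queries under (A1)–(A3).*

**Remark 1.** We have $\beta_d<4$ exactly when $d\le7$, while $\gamma_d<4$ for every $d$. For $d\ge8$,
$$\gamma_d=2+\frac{2d(d-1)}{d^2+7d-12}.$$
The hidden factors grow rapidly with $d$, so the method is not intended for large models.

## IV. Lower Bounds and Relationship with AdaUSM

### A. Lower Bounds

Define
$$c_d=\frac{(d-3)^2}{d(d-1)},\qquad\underline\gamma_d=2+\frac{2d(d-1)}{d^2+7d-12+8/(d+7)}.$$

**Theorem 2.** *The following bounds hold even if every answer is $\nabla f(x)$ plus independent Gaussian noise with covariance $\frac{\sigma^2}{2d}I$.*

1. *For every $d$, $\ \mathcal N_d^{\rm b}(\varepsilon)=\Omega(\varepsilon^{-2})$.*
2. *For $d\ge4$, $\ \mathcal N_d(\varepsilon)=\Omega(\varepsilon^{-2-c_d})$ and $\mathcal N_d^{\rm b}(\varepsilon)=\Omega(\varepsilon^{-2-c_d/2})$.*
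3. *For $d\ge12$, $\ \mathcal N_d(\varepsilon)\ge\varepsilon^{-4+o(1)}$ and $\mathcal N_d^{\rm b}(\varepsilon)\ge\varepsilon^{-\underline\gamma_d+o(1)}$.*

**Corollary 1.** *Each of $\mathcal N_d(\varepsilon)$ and $\mathcal N^{\rm b}_d(\varepsilon)$ is $\tilde O(\varepsilon^{-2})$ if and only if $d\le3$. For $d\ge12$, we have $\mathcal N_d(\varepsilon)=\varepsilon^{-4+o(1)}$ and*
$$\varepsilon^{-\underline\gamma_d+o(1)}\le\mathcal N_d^{\rm b}(\varepsilon)\le\tilde O(\varepsilon^{-\gamma_d}),\qquad\gamma_d-\underline\gamma_d<\min\Big\{\frac1{400},\frac{16}{d^3}\Big\}.$$

To check the last inequality, put $P=d^2+7d-12$. Then
$$\gamma_d-\underline\gamma_d<\frac{16d(d-1)}{(d+7)P^2}<\frac{16}{(d+7)P}<\frac{16}{d^3}.$$
The first bound is below $1/400$ for $d=12,13,14$, and the second is below $1/400$ for $d\ge15$. For example, the exponent in dimension $12$ lies between $3.2198$ and $3.2223$.

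### B. Relationship with AdaUSM

The guarantee of [3] is $(\mathbb E\|\nabla f\|^{4/3})^{3/2}=\tilde O(T^{-1/2})$ after $T$ queries. By Theorem 2, in any fixed dimension $d\ge12$, no choice of weights or momentum improves this exponent, and neither does any other algorithm.

Assumption (A2) gives $\|\nabla f\|\le\sigma$, so the output in Theorem 1 satisfies $\mathbb E\|\nabla f\|^2\le(1+\sigma^2)\varepsilon^2$. In the measure of [3], our rate is therefore $\tilde O(1/T)$ for $d\le3$ and $\tilde O(T^{-5/6})$ for $d=4$. Under (A3) it is $\tilde O(T^{-2/\gamma_d})$ in every dimension.

## V. Conclusions

The complexity of non-convex stochastic optimization depends on the dimension through its exponent. Up to logarithms, finding a stationary point costs as little as estimating one gradient exactly when $d\le3$. The smallest dimension in which the exponent of SGD is optimal lies between $8$ and $12$. With a bounded initial sublevel set that exponent is never optimal, and for $d\ge12$ we locate the optimal one to within $O(d^{-3})$. The exact exponents in the remaining cases are open.

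## Appendix: Detailed Proofs

Part A analyzes the ingredients of the algorithm, and Part B proves Theorem 1. Part C constructs the hard instances, and Part D proves Theorem 2.

### A. Preliminary Lemmas

We use the median-of-means estimator [13]. From conditionally unbiased samples with conditional second moment at most $v$, it estimates the mean to accuracy $a$ with failure probability $\delta$ using $O((1+v/a^2)\log(1/\delta))$ samples.

Every estimate uses fresh samples. Each estimate and each application of Lemma 2 is given failure probability $\varepsilon^C$, for a large constant $C$. We stop the algorithm if it exceeds its claimed budget, so there are only polynomially many such events. By a union bound, none fails with probability at least $1-\varepsilon^2$, and we argue on that event. Throughout, $n=O(\log(1/\varepsilon))$ and $s=\tilde O(S)$.

**Lemma 1.** *For a family $X$ of cells, possibly chosen adaptively, $\tilde O((S/s)\operatorname{cost}(X))$ queries estimate $f-f(\text{center of the root})$ to accuracy $s$ on every cell of $X$.*

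*Proof.* Let $y$ be the center of a level-$i$ cube containing a member of $X$, and let $y'$ be the center of its parent. Query a uniform point of the segment $[y',y]$. Then $\langle g,y-y'\rangle$ has mean $f(y)-f(y')$ and second moment $O(S4^is)$. So $\tilde O(S4^i/s)$ queries estimate this difference to accuracy $s/(2n+2)$. Summing down the tree gives the value at each cell center to accuracy $s/2$.

At each cell center, also estimate the gradient to accuracy $\sqrt s/2$, using $\tilde O(S/s)$ queries. Every point of a cell is within $\sqrt s/2$ of its center. The resulting affine approximation has error at most $s/2+s/4+s/8<s$. ∎

**Lemma 2.** *Let $M=2^{m(d-2)}$. Draw $O(\log^2(1/\varepsilon))$ independent percolation samples, and discard those of cost above $(2m+4)(n+1)2^{nd}/M$. With probability at least $1-\varepsilon^C$, the remaining samples contain a cell of any given spread family of $M$ cells.*

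*Proof.* For $i\le m$, the expected number of retained level-$i$ cubes is
$$2^{(n-i)d-(m-i)(d-2)}=4^{-i}2^{nd}/M.$$
For $i>m$, the total number of level-$i$ cubes is at most $4^{-i}2^{nd}/M$. By Markov's inequality, a sample is discarded with probability at most $1/(2m+4)$.

Let $Z$ count the retained members of the given family. Each cell is retained with probability $1/M$, so $\mathbb EZ=1$. If the smallest dyadic cube containing two cells has level $i\le m$, both are retained with probability $2^{-i(d-2)}/M$. A member of a spread family has at most $2^{i(d-2)}$ such partners. All other pairs are independent. Hence $\mathbb EZ^2\le m+2$, and Cauchy–Schwarz gives $\mathbb P(Z>0)\ge1/(m+2)$.

Each sample is thus kept and successful with probability at least $1/(2m+4)$. Independent repetition finishes the proof. ∎

**Lemma 3.** *An $s$-descent can be performed with $\tilde O(S(1+s))$ queries.*

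*Proof.* Estimate the current gradient by $\hat g$, to accuracy $1/8$. If $\|\hat g\|\le7/8$, the point is stationary. Otherwise move a distance $1/4$ in direction $-\hat g/\|\hat g\|$, stopping if $\partial U$ is reached. Along this segment, the directional derivative of $f$ is at most $-\frac78+\frac18+\frac14=-\frac12$. So $F$ decreases at rate at least $1/4$, and by at least $1/16$ over a complete step. Repeat $\lceil16s\rceil$ times. ∎

**Lemma 4.** *Let $d\ge4$, and suppose $U$ lies in a cube of side $\ell\ge\sqrt s$. Algorithm 1 returns a stationary point or an exit of its input task. It uses $O(\log(1/\varepsilon))$ descents and*
$$\tilde O\Big(\frac Ss\Big(\frac\ell{\sqrt s}\Big)^{\beta_d}\Big)$$
*further queries.*

*Proof.* Choose the root with $2^n\asymp\ell/\sqrt s$. Let $U_0$ be the input set and put $M=2^{m(d-2)}$.

*Fewer than $M$ cells are accepted.* Let $\theta$ be the smallest number such that the cells meeting $U_0\cap\{F\le\theta\}$ include a spread family of $M$ cells. Set $\theta=\infty$ if there is none. If $\theta$ is finite, fix such a family before the samples are drawn. By Lemma 2 and (2), the selected point has $F\le\theta+4s$. After the descent, $F(x)\le\theta-5s$.

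Every accepted cell therefore contains a point of $U_0$ with $F\le F(x)+4s<\theta$. The accepted cells form a spread family, because no cell is accepted inside a cube that is already full. So there are fewer than $M$ of them. Consequently,
$$\text{there are at most }M2^{-l(d-2)}\text{ full cubes of level }l,\text{ and none of level }l\ge m.\tag{3}$$

*Correctness.* In a rejected cell, $F>F(x)$ at every point of $U_0$. When Step 2 ends, each point of $\partial\mathcal C$ lies in a rejected cell or on the boundary of the root. Hence
$$F>F(x)\quad\text{on }\partial U\setminus\partial U_0.\tag{4}$$
In Step 3, selection followed by descent gives $F(x)<\inf_{U\cap H}F$, so (4) is preserved. Any exit found by a descent is therefore an exit of the input task.

The function $F$ is $(\sqrt S+1)$-Lipschitz. After $O(\log(1/\varepsilon))$ bisections it varies by less than $9s$ on $Q$. The next descent must then return a stationary point or an exit.

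*Cost.* The warm start has cost $\tilde O(2^{nd}/M)$. Each later evaluation concerns the current point and a family $X$ of one of two kinds: the cells tested in Step 2, or the cells of $\mathcal C$ meeting one hyperplane $H$. The current point adds $O(4^n)=O(2^{nd}/M)$ to the cost. For $i\ge m$, we have $4^i\#_i(X)\le2^{nd}/M$, as in Lemma 2.

Fix $i<m$ and measure lengths in cell sides. Call a full cube *large* if its level is at least $i$, and *small* otherwise. The boundary of a level-$l$ large cube, or its section by $H$, meets $O(2^{(l-i)(d-1)})$ level-$i$ cubes. By (3), these cubes and all level-$i$ cubes within distance $O(2^i)$ of them contribute to $4^i\#_i(X)$ at most a constant times
$$4^i\sum_{l=i}^{m-1}M2^{-l(d-2)}2^{(l-i)(d-1)}\lesssim M2^m.\tag{5}$$

Every other cell of $X$ lies in or touches a small full cube. Consider a connected component of the union of all small full cubes. Its earliest accepted cell is either the initial cell or touches the boundary of a large full cube. Indeed, any non-initial cell touched an earlier full cube from outside when it was accepted. If that cube were small, the component would contain an earlier accepted cell.

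Components of diameter at most $2^i$ are thus accounted for by (5), apart from $O(1)$ level-$i$ cubes near the initial cell.

In a component of larger diameter, the centers of its cubes can be joined by a tree whose length is at most a constant times the sum of their sides. The component and its neighboring cells therefore meet at most $O(2^{-i})$ times that sum of level-$i$ cubes. By (3) and $d\ge4$, the sides of all full cubes sum to at most $2M$. So the small cubes contribute an additional $O(4^i+M2^i)=O(M2^m)$.

Summing over levels and evaluations, the total cost is
$$\tilde O\big(2^{nd-m(d-2)}+2^{m(d-1)}\big)=\tilde O(2^{n\beta_d}),$$
by the choice of $m$. Apply Lemma 1. ∎

### B. Proof of Theorem 1

**The case $d\le3$.** Let $m_0=\lceil C\log(1/\varepsilon)\rceil$ for a large constant $C$, and let $\eta=1/(2m_0+2)$. We maintain a box $Q$, a point $x\in Q$, and $F=f+\pi$ such that $F>F(x)$ on $\partial Q$. Initially $x=0$, $\pi=\eta\|\cdot\|$, and $Q=[-2K/\eta,2K/\eta]^d$.

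Let $\ell$ be the length of a longest side of $Q$. Let $Y$ consist of the two cross-sections dividing that side into thirds. With $s=\eta\ell/25$, compute $x'=\operatorname{Select}(x,Y)$ and add $\eta\|\cdot-x'\|$ to $\pi$.

The cross-section farther from $x'$ is at distance at least $\ell/6$, and $\eta\ell/6>4s$. By (2), the new $F$ exceeds $F(x')$ on that cross-section and on $\partial Q$. Cut $Q$ there and keep the two thirds containing $x'$. This preserves the invariant with $x'$ as the new point.

Stop when $Q$ has diameter at most $1/2$, which takes at most $m_0$ steps. Then $\pi$ is $\frac12$-Lipschitz, and $F$ has an interior minimizer on $Q$. At that minimizer $\|\nabla f\|\le1/2$, so $x$ is stationary.

In each step, use a root with $4^n\lesssim1+\ell^2/s$. Since $d-1\le2$, the evaluated family has $\#_i\lesssim4^{n-i}$. Lemma 1 bounds the queries per step by $\tilde O(S/s+S\ell^2/s^2)=\tilde O(S)$. This proves both parts for $d\le3$.

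**Part 1 for $d\ge4$.** Put $p=\beta_d/2-1\ge1/5$. We show that, for $1\le s\le O(S)$, an $s$-descent with $F=f$ needs only $\tilde O(Ss^p)$ queries.

Let $\eta=1/(C\log(1/\varepsilon))$ and $b=(C\log(1/\varepsilon))^5$, with $C$ large. If $s\le9b$, use Lemma 3. Otherwise apply Algorithm 1, with accuracy $s/(9b)$, to
$$U'=U\cap\big(x+[-s/\eta,s/\eta]^d\big),\qquad F'=F+\eta\|\cdot-x\|.$$
Perform its $(s/b)$-descents recursively. The recursion has depth $O(\log(1/\varepsilon))$, so all penalties stay $\frac14$-Lipschitz when $C$ is large.

An exit $y$ of the new task is either an exit of the old task or satisfies $\|y-x\|\ge s/\eta$. In the latter case $F(y)\le F(x)-s$. So the procedure is an $s$-descent. By Lemma 4, its number of queries $\mathcal Q(s)$ satisfies
$$\mathcal Q(s)\le O(\log(1/\varepsilon))\,\mathcal Q(s/b)+\tilde O(Ss^p)\le\tfrac12b^p\,\mathcal Q(s/b)+\tilde O(Ss^p).$$
Hence $\mathcal Q(s)=\tilde O(Ss^p)$.

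A $(K+1)$-descent on $(\mathbb R^d,f,0)$ must return a stationary point. It uses $\tilde O(SK^p)=\tilde O(\varepsilon^{-\beta_d})$ queries.

**Part 2 for $d\ge4$.** By (A3), the task $([-2R,2R]^d,f,0)$ has no exit, so Algorithm 1 returns a stationary point. With the descents of Lemma 3, it uses
$$\tilde O\big(S(s+R^{\beta_d}s^{-\beta_d/2-1})\big)$$
queries. Taking $s=R^{2\beta_d/(\beta_d+4)}$ gives the exponent $4-8/(\beta_d+4)$. Taking instead $s=R$, with the recursive descents above, gives $\tilde O(SR^p)$ queries and the exponent $1+\beta_d/2$. ∎

### C. Construction of the Hard Instances

Let $k=d-1\ge3$, and write points as $(t,y)\in\mathbb R\times\mathbb R^k$. We refer to $t$ as time.

The hard function is essentially $t-\Psi(t,y)$, where $\Psi$ is a hidden trench whose depth grows at rate $2$. The trench is a chain of basins joined by thin passages. The floor of each basin slopes back toward its entrance, and a smaller hidden trench leads to its exit. We first build this structure along a straight line and then fold it into a cube.

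**Parameters.** Fix $J\ge1$. Take lengths $1\le h_0\le\dots\le h_J=N$ and radii $W_0,\dots,W_J$ and $u_0,\dots,u_{J-1}$, where $N\to\infty$. Put
$$\ell_j=\max\{h_j,W_{j+1}\},\qquad b_j=\lceil h_{j+1}/\ell_j\rceil,\qquad n_0=1,\qquad n_{j+1}=b_jn_j.$$
Assume, for $0\le j<J$, that
$$\sqrt{h_{j+1}}\le W_j\le u_j\le\min\{h_j,W_{j+1}\},\qquad W_J=o(N),\tag{C1}$$
$$h_0^{1+k/2}\lesssim W_0^k,\qquad n_jh_{j+1}^{1+k/2}\lesssim u_j^k,\tag{C2}$$
$$n_{j+1}h_{j+1}^2\big(W_j^{k-2}+u_j^{k-1}/h_j\big)\lesssim W_{j+1}^k.\tag{C3}$$
Hidden constants may now depend on $J$. These conditions imply
$$n_jh_j^{1+k/2}\lesssim W_j^k\qquad(0\le j\le J).\tag{6}$$

**Building blocks.** Fix smooth nondecreasing functions $\zeta$ and $\omega$. Let $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Let $\omega(v)=v$ for $v\le1/2$ and $\omega=1$ on $[2,\infty)$. Define
$$\alpha(t)=\begin{cases}t_+^2,&t\le1,\\2t-1,&t\ge1,\end{cases}\qquad\varphi(z)=(1-z)_+^2,$$
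$$q(w,y)=\|y\|^2\Big(1-\zeta\Big(\frac{2w}{\|y\|}-1\Big)\Big),\qquad B(a,w,y)=a\,\varphi\Big(\frac{q(w,y)}{a+w_+^2}\Big),$$
with $q(w,0)=0$ and $B(0,\cdot,\cdot)=0$.

The function $q$ is nonnegative, homogeneous of degree two, and smooth away from $(0,0)$. So its gradient is Lipschitz and $\|\nabla q\|\lesssim\sqrt q$. Writing $\rho=\|y\|$, differentiation gives
$$\partial_\rho q\ge2q/\rho,\qquad|\partial_wq|\le2\,\partial_\rho q.\tag{7}$$

A *layer* is a function $\mathcal L(t,y)=B(a(t),w(t),y-c(t))$ with $C^{1,1}$ parameters satisfying
$$|a'|\lesssim\sqrt a,\qquad|a''|+|w'|+\|c'\|\lesssim1,\qquad|w''|+\|c''\|\lesssim1/r,\tag{8}$$
where $r=\sqrt{a+w_+^2}$. We call $a$ its *depth*. A layer with $w\le0$ is a *well*. For a layer, write $\rho=\|y-c\|$ and $z=q(w,y-c)/r^2$.

**Lemma 5.** *A layer is nonincreasing in $\rho$, equals $a$ for $\rho\le w$, and vanishes for $\rho\ge2r$. Its gradient is $O(1)$-Lipschitz, and*
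$$\|\nabla\mathcal L\|\lesssim|a'|+a/r,\qquad\partial_t\mathcal L=a'\varphi(z)+O(\|\nabla_y\mathcal L\|).$$
*A well also satisfies $|a'|(1-\varphi(z))\lesssim\rho$. For a well, $\|\nabla_y\mathcal L\|\ge3\rho$ when $z\le1/4$, and $|a'|\varphi(z)\lesssim\|\nabla_y\mathcal L\|$ when $z\ge1/4$.*

*Proof.* The first sentence follows from the definitions and (7).

On $\{z\le1\}$, condition (8) shows that $q(w(t),y-c(t))$ and $r^2$ have first derivatives $O(r)$ and second derivatives $O(1)$. So $z$ has first derivatives $O(1/r)$ and second derivatives $O(1/r^2)$. Since $a\le r^2$, the product rule gives the bound on $\nabla\mathcal L$ and its Lipschitz continuity. The gradient tends to zero as $a\to0$, so the same holds where the depth vanishes.

Next, $\|\nabla_y\mathcal L\|=a|\varphi'(z)|\,\partial_\rho q/r^2$. By (7) and $\rho\le2r$,
$$r^2|\partial_tz|\lesssim|\partial_wq|+\partial_\rho q+q/r\lesssim\partial_\rho q.$$
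This proves the formula for $\partial_t\mathcal L$.

For a well, $z=\rho^2/a$ and $\|\nabla_y\mathcal L\|=4\rho(1-z)_+$. The remaining claims follow from $|a'|\lesssim\sqrt a$, from $1-\varphi(z)\le2\sqrt z$, and from $\sqrt a\le2\rho$ when $z\ge1/4$. ∎

**Trenches.** We define random functions $\Psi_0,\dots,\Psi_J$. All random choices are independent, and $\mathbb B(W)$ is the centered ball of radius $W$ in $\mathbb R^k$.

Choose $y_0^*$ uniformly in $\mathbb B(W_0)$, put $T_0=3h_0+3$, and set
$$\Psi_0(t,y)=B\big(\alpha(t),\,0,\,y-\omega(\alpha(t-2)/W_0)\,y_0^*\big).$$

The function $\Psi_{j+1}$ equals the centered well $B(\alpha(t),0,y)$ for $t\le3h_{j+1}$. This is followed by $b_j$ *epochs of level $j$*, each of length $T_j+4h_j+\ell_j+1$. Let $T_{j+1}$ be the time at which the last one ends. After that time, $\Psi_{j+1}$ is a well of depth $\alpha(t)$ with a fixed center $y_{j+1}^*$.

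An epoch starts at a time $t_0$ from a well with center $c$. Put $\tau=t-t_0$ and $A=2t_0$. The epoch draws

- a copy of $\Psi_j$, with final center $y_j^*$;
- a time $\tau_1$, uniform in $[T_j,T_j+h_j]$;
- an exit position $v$, uniform in $\mathbb B(u_j)$;
- the next center $c^+$, uniform in $\mathbb B(W_{j+1})$.

For a sufficiently large constant $\kappa_j$, define
$$w(\tau)=\kappa_j\Big[2W_j\,\omega\Big(\frac{\tau-1}{W_j}\Big)+u_j\,\zeta\Big(\frac{\tau-\tau_1}{u_j}\Big)\Big],\qquad\lambda(\tau)=\zeta\Big(\frac{\tau-\tau_1}{u_j}-2\Big)^2,$$
$$p(\tau)=c+y_j^*+(v-y_j^*)\,\zeta\Big(\frac{\tau-\tau_1}{u_j}-1\Big)+(c^+-c-v)\,\zeta\Big(\frac{\tau-\tau_1-3u_j}{W_{j+1}}\Big).$$
For $\tau\le\tau_1+u_j$, set
$$\Psi_{j+1}=B\big(\alpha(t)-\alpha(\tau),w(\tau),y-c\big)+\Psi_j(\tau,y-c).\tag{9}$$
For the rest of the epoch, set
$$\Psi_{j+1}=(1-\lambda)\,B\big(A,w(\tau),y-c\big)+B\big(\alpha(\tau)+\lambda A,0,y-p(\tau)\big).\tag{10}$$

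The first term of (9) and (10) is the *basin* of the epoch. It opens around the inner trench and widens again at the random time $\tau_1$. The inner well then moves to $c+v$, absorbs the depth of the basin, and travels to $c^+$.

**Lemma 6.** *The constants $\kappa_j\ge1$ can be chosen so that the following hold for $0\le j\le J$.*

1. *$3h_j\le T_j\lesssim h_j$, and $y_j^*$ is uniform in $\mathbb B(W_j)$. For $t\ge T_j$, $\ \Psi_j=B(\alpha(t),0,y-y_j^*)$.*
2. *For each $t\le T_j+2h_j$, the function $\Psi_j(t,\cdot)$ is either the centered well or vanishes outside $\mathbb B(\kappa_j\min\{t-1,W_j\})$. It is the centered well for $t\le2$.*
3. *$\nabla\Psi_j$ is $O(1)$-Lipschitz. At each point with $t\ge1$,*
$$|\partial_t\Psi_j-2|\le C\|\nabla_y\Psi_j\|\qquad\text{or}\qquad\partial_t\Psi_j\le C\|\nabla_y\Psi_j\|.\tag{11}$$

*Proof.* For $j=0$, items 1 and 2 follow from the definition and $\sqrt{h_0}\le W_0\le h_0$. The acceleration of the center is $O(1)$ for $t\le3$, is $O(1/W_0)$ for $3\le t\le W_0+3$, and is zero afterward. So $\Psi_0$ is a well satisfying (8). For any well with $a'=2$, Lemma 5 gives the first alternative of (11) when $z\le1/4$ and the second otherwise.

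Assume the claims for $j$. Item 1 for $j+1$ holds because $\ell_j\le h_{j+1}$ and every movement ends before its epoch does. Item 2 holds because the epochs begin after time $3h_{j+1}\ge W_{j+1}+1$, and all centers and radii in question are $O(W_{j+1})$.

*Smoothness.* The layer defining the basin has $r\lesssim W_j$ during its first widening and $r\lesssim u_j$ afterward, so it satisfies (8). The well in (10) has $r\lesssim\sqrt{h_{j+1}}\le u_j\le W_{j+1}$. Moreover,
$$A\lambda'\lesssim A\sqrt\lambda/u_j\lesssim\sqrt{A\lambda},\qquad A|\lambda''|\lesssim1.$$
So this well also satisfies (8). The factor $1-\lambda$ preserves bounded second derivatives because $A\lesssim u_j^2$.

Formulas (9) and (10) agree for $T_j\le\tau\le\tau_1+u_j$. For slightly negative $\tau$, formula (9) equals the preceding well. Thus the pieces join smoothly.

*No cancellation.* For $\tau\ge1$, we have $w(\tau)\ge\kappa_j\min\{\tau-1,W_j\}$. So in (9), either the two terms are concentric and radially nonincreasing, or the second is supported where the first is constant in $y$. The latter also holds in (10) while $\lambda<1$, if $\kappa_j$ is large. In all cases $\|\nabla_y\Psi_{j+1}\|$ is the sum of the norms of the two $y$-gradients.

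*Proof of (11).* There are three cases.

- For $0\le\tau\le1$, the two terms are concentric wells whose depth derivatives sum to $2$. If the outer well has $z\le1/4$, Lemma 5 gives the first alternative. Otherwise $\rho\ge1$, so the inner well is absent and the second alternative holds.
- For $1\le\tau\le\tau_1+u_j$, the basin has constant depth. Its time derivative is $O(\|\nabla_y\Psi_{j+1}\|)$, and the induction hypothesis applies to the other term.
- In (10), the time derivative of the basin is nonpositive, and it equals $-\lambda'A$ on the support of the well. The depth of the well has derivative $2+\lambda'A$. Lemma 5 gives the first alternative where the well has $z\le1/4$, and the second elsewhere. ∎

Write $\Psi=\Psi_J$ and $R_*=(NW_J^k)^{1/d}$. Then $\sqrt N\le W_J\le R_*=o(N)$. Put $\mu(t)=1-\zeta((t-T_J)/N)$.

**Lemma 7.** *There are a deterministic tube in $\mathbb R^d$ with coordinates $(t,y)$, whose Jacobian and inverse Jacobian are $O(1)$, and a deterministic function $f_0$, such that $f=f_0-\mu\Psi$ has the following properties. Here $\mu\Psi$ is supported in the tube and extended by zero.*

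1. *$\nabla f$ is $O(1)$-Lipschitz, $\|\nabla f\|\lesssim\sqrt N$, and $f(0)-\inf f\lesssim N$.*
2. *The set $\{f\le f(0)\}$ lies in a centered ball of radius $O(R_*)$.*
3. *$\|\nabla f\|\gtrsim1$ outside the target set $\{T_J\le t\le T_J+N,\ \|y-y_J^*\|\le C\sqrt N\}$.*

*Proof.* Choose $W\asymp W_J$ so that $\mu\Psi$ vanishes for $\|y\|\ge W$. Write points of $\mathbb R^d$ as $(x_1,x_\perp)$, and call $x_1$ the height.

*The tube.* Let $m=\lceil R_*/W\rceil$ and let $M$ be a large constant. Take a Hamiltonian cycle in the grid $MW\{0,\dots,2m-1\}^k$, which exists because the side is even. Choose $R'\asymp R_*$ larger than ten times the diameter of this grid.

Form a polygon that runs up the vertical axis to height $4R'$ and then follows the cycle repeatedly, rising by $MW/(2m)^k$ along each edge. Since $m^dW\asymp N$, its length beyond the origin exceeds $2(T_J+N)$ after $O(m)$ circuits. This part of the polygon stays within distance $O(R_*)$ of the origin.

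Its turning angles are at most $\pi/2$, and its height increases at rate $\gtrsim m^{-k}\asymp R_*/N$. Nonadjacent edges are at least $MW/2$ apart, because either their horizontal projections are disjoint or they are separated by almost a full circuit.

Mollify the polygon at scale $MW/100$ and parametrize it by arc length. This gives a curve $\Gamma$ with $\Gamma(0)=0$. For large $M$, its tube of radius $2W$ is embedded, and
$$\|\Gamma''\|\le\frac1{4W},\qquad\|\Gamma'''\|\lesssim W^{-2},\qquad\Gamma_1'\gtrsim R_*/N.$$
Use the coordinates $x=\Gamma(t)+E(t)y$. Here $E$ is the orthonormal normal frame with $E'=-\Gamma'\Gamma''^\top E$ that is standard on the vertical part. Then
$$\partial_tx=\big(1-\langle\Gamma'',Ey\rangle\big)\Gamma',\tag{12}$$
and the scalar factor lies in $[\frac12,\frac32]$. The coordinate map and its inverse have first derivatives $O(1)$ and second derivatives $O(1/W)$.

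*The function.* For $G=CN/R_*$ with $C$ large, define
$$\Phi_0(t,y)=\alpha(t)-t+\sqrt{1+q(\kappa_J(t-1),y)},$$
$$\Phi(x)=\Phi_0(x_1,x_\perp)+G\int_0^{x_1}\zeta(v/R'-1)\,dv.$$
In the tube, $\Phi=\Phi_0(t,y)$ for $t\le R'$. For $R'\le t\le T_J+N$, the term $q$ vanishes in both functions. In that range $\Phi_0(t,y)=t$ and $\Phi\lesssim N$, and (12) gives $\partial_t\Phi\ge1/2$. For $T_J\le t\le T_J+N$, we also have $\Phi\ge GR'\ge t$.

Let $\chi(y)=1-\zeta(\|y\|/W-1)$. Set $f_0=\Phi$ outside the tube, and inside it set
$$f_0=(1-\mu\chi)\,\Phi+\mu\chi\,\Phi_0(t,y).$$

*Items 1 and 2.* The function $\Phi_0$ has bounded first and second derivatives, because $\|\nabla q\|\lesssim\sqrt q$. Also $G\lesssim\sqrt N\lesssim W\lesssim R'$. Lemma 5 gives $\|\nabla\Psi\|\lesssim\sqrt N$ on the support of $\mu$. The cutoffs vary on scales $\gtrsim W$ and multiply functions of size $O(N)$. Item 1 follows from the product and chain rules.

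We have $f(0)=1$, and $\Phi\le1$ only within distance $2$ of the origin. Since $f=\Phi$ outside the part $0\le t\le T_J+N$ of the tube, item 2 follows.

*Item 3.* For $x_1\le R'$, the function is $\Phi_0-\Psi$ in the standard coordinates.

- For $t\le0$, we have $\partial_tf=-1$.
- For $0\le t\le1$, put $\rho=\|y\|$. Then $\|\nabla_yf\|=\rho/\sqrt{1+\rho^2}+\|\nabla_y\Psi\|$, and Lemma 5 gives $\partial_tf=-1+O(\rho+\|\nabla_y\Psi\|)$.
- For $t\ge1$, inequality (7) gives $\partial_t\Phi_0=1+O(\|\nabla_y\Phi_0\|)$. The two $y$-gradients do not cancel, by Lemma 6(2). Hence (11) gives $|\partial_tf|\ge1-C\|\nabla_yf\|$.

In each case $\|\nabla f\|\gtrsim1$. Outside the tube with $x_1\ge R'$, we likewise have $\partial_{x_1}\Phi\ge1-C\|\nabla_{x_\perp}\Phi\|$.

Inside the tube, for $R'\le t\le T_J$ and $\|y\|\le W$, we have $f=t-\Psi$, so (11) applies. At every remaining point outside the target set, $\Psi$ vanishes and
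$$\partial_tf=(1-\mu\chi)\,\partial_t\Phi+\mu\chi+\mu'\chi\,(t-\Phi)\ge\tfrac12.\qquad∎$$

### D. Proof of Theorem 2

The trench $\Psi$ contains $n_J$ copies of $\Psi_0$. Their starting times $t_1,\dots,t_{n_J}$ are deterministic, and we call them *checkpoints*. Each checkpoint belongs to one *enclosing* epoch of every level.

Let $\mathcal F_i$ be generated by all random choices in epochs that have ended by time $t_i$, together with the times $\tau_1$ of the enclosing epochs. It determines $\Psi$ up to time $t_i$, and it determines the enclosing basins at all times.

Let $H_i$ be zero for $t\le t_i$, and let it be $\Psi$ minus the enclosing basins for $t>t_i$. Then $f_i=f+\mu H_i$ is $\mathcal F_i$-measurable, while $y_J^*$ is independent of $\mathcal F_i$.

The key estimate bounds the information that one query carries about all checkpoints together.

**Lemma 8.** *There are deterministic functions $e_i\ge0$ such that, at every point of the tube,*
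$$\mathbb E\big[\|\nabla f-\nabla f_i\|^2\,\big|\,\mathcal F_i\big]\le e_i(t),\qquad\sum_ie_i(t)\lesssim1.$$

*Proof.* A well of depth $a$ has squared gradient $O(a)$ on a cross-section of volume $O(a^{k/2})$. If its center has conditional density $O(V^{-k})$, its expected squared gradient at any fixed point is therefore $O(a^{1+k/2}/V^k)$. This density bound holds for any convex combination of two independent uniform points in balls of radius at least $V$.

Fix $t$. Checkpoints with $t_i\ge t$ contribute nothing. The others fall into the following $O(J)$ groups.

*(a) The time $t$ lies in the enclosing level-$0$ epoch, with $\tau\le T_0$.* There is at most one such checkpoint. Its contribution is $O(1)$ for $\tau\le4$. For $\tau\ge4$ it is
$$O\big(\tau^{1+k/2}/\min\{\tau,W_0\}^k\big)=O(1),$$
by (C2) and $k\ge2$.

*(b) The time $t$ lies in the enclosing level-$j$ epoch, with $\tau>T_j$.* There are at most $n_j$ such checkpoints, and $H_i$ is a single well. Until $\tau_1+2u_j$, its depth is $O(h_j)$ and its center has density $O(W_j^{-k})$. Afterward its depth is $O(h_{j+1})$ and its center has density $O(u_j^{-k})$. By (6) and (C2), each checkpoint contributes $O(1/n_j)$.

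*(c) The time $t$ lies in a later level-$j$ epoch of the same copy of $\Psi_{j+1}$.* There are at most $n_{j+1}$ such checkpoints. The starting center of the later epoch is uniform in $\mathbb B(W_{j+1})$. It is independent of $\mathcal F_i$ and of that epoch's own choices. Given $\mathcal F_i$ and all the random times, every layer of $H_i$ thus has a center with density $O(W_{j+1}^{-k})$. During the final movement, this uses the convex combination with $c^+$.

By Lemma 5, the integral over $y$ of the squared gradient of any of these layers is $O(h_{j+1}^2r^{k-2})$. This includes a fading basin, whose time derivative is $O(A/r)$. All the layers have $r\lesssim W_j$, with one exception. The level-$j$ basin has $r\lesssim u_j$ when $\tau_1\le\tau\le\tau_1+3u_j$, and this event has probability at most $3u_j/h_j$. Each checkpoint therefore contributes
$$O\Big(\frac{h_{j+1}^2\big(W_j^{k-2}+u_j^{k-1}/h_j\big)}{W_{j+1}^k}\Big)=O(1/n_{j+1}),$$
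by (C3).

*(d) $T_J\le t\le T_J+N$.* Here $H_i$ is a well of depth $O(N)$ centered at $y_J^*$, and $|\mu'|\lesssim1/N$. By (6), each of the $n_J$ checkpoints contributes $O(1/n_J)$.

Every group contributes $O(1)$ in total. ∎

The next lemma averages over checkpoints, in the manner of the hybrid argument of [14].

**Lemma 9.** *Suppose each query returns $\nabla f$ plus independent Gaussian noise with covariance $S_0I$. There is a constant $c>0$ such that, for large $N$, any algorithm making at most $cS_0n_J$ queries outputs a point of the target set with probability below $1/2$.*

*Proof.* Let $Z_i$ be the sum of $e_i(t)$ over the queries that lie in the tube. By Lemma 8, $\sum_iZ_i\le CcS_0n_J$. Fix a small $\delta>0$ and take $c=\delta^2/C$. Some $i$ then has $\mathbb EZ_i\le\delta^2S_0$, so $\mathbb P(Z_i>\delta S_0)\le\delta$.

Modify the algorithm to stop just before $Z_i$ would exceed $\delta S_0$. This is possible because $e_i$ is deterministic, and it changes the success probability by at most $\delta$.

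Let $\mathbb P$ be the joint law of the instance and the modified run. Let $\mathbb Q$ be the same law when the answers use $f_i$ in place of $f$. Under $\mathbb Q$, the run is independent of the instance given $\mathcal F_i$. The chain rule for relative entropy and Lemma 8 give
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{2S_0}\,\mathbb E_{\mathbb Q}\sum_{\text{queries }x}\|\nabla f(x)-\nabla f_i(x)\|^2\le\frac{\mathbb E_{\mathbb Q}Z_i}{2S_0}\le\frac\delta2.$$

Under $\mathbb Q$, the output is independent of $y_J^*$. By (6), it lies in the target set with probability $O((\sqrt N/W_J)^k)=O(1/N)$. Pinsker's inequality bounds the original success probability by $\delta+\sqrt\delta/2+O(1/N)<1/2$. ∎

**Rescaling.** Replace $f$ by $x\mapsto C_1C_2\varepsilon^2f(x/(C_2\varepsilon))$. Choose the constant $C_1$ so that the gradient norm exceeds $\varepsilon$ outside the rescaled target set. Then choose $C_2$ so that the gradient is $L$-Lipschitz.

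For a small constant $c'$, if $N\le c'\varepsilon^{-2}$, the gap is at most $\Delta$ and the gradient norm is at most $\sigma/2$. The Gaussian oracle of Theorem 2 then satisfies (A1)–(A2), and it corresponds to $S_0\asymp\varepsilon^{-2}$. If also $R_*\le c'\varepsilon^{-1}$, then (A3) holds. In either case Lemma 9 gives the lower bound
$$\Omega(\varepsilon^{-2}n_J).\tag{13}$$

**Part 1.** Let $f_\pm(x)=c\sqrt{1+\|x\|^2}\pm2\varepsilon x_1$, with $c$ a small constant. For small $\varepsilon$, both functions satisfy all the assumptions. Their gradients differ everywhere by $4\varepsilon$ in norm, so they have no common $\varepsilon$-stationary point. Each query contributes $O(\varepsilon^2)$ to the relative entropy between the two runs. By Pinsker's inequality, $\Omega(\varepsilon^{-2})$ queries are needed.

**Part 2.** Take $J=1$ and
$$h_0=W_0=u_0=N^{\frac{k+2}{2k}},\qquad W_1=N^{\frac{k^2+6k-4}{2k(k+1)}}=N^{1-c_d/2}.$$
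For $k\ge3$ we have $\sqrt N\le h_0\le W_1=o(N)$, so (C1) holds and $n_1\asymp N/W_1=N^{c_d/2}$. Condition (C2) is immediate. Condition (C3) follows from $W_1^{k+1}=N^3u_0^{k-2}$.

Apply (13) with $N\asymp\varepsilon^{-2}$ to bound $\mathcal N_d$. Since $R_*\le N$, taking $N\asymp\varepsilon^{-1}$ bounds $\mathcal N_d^{\rm b}$.

**Part 3.** Now $k\ge11$. Put $\theta=0.195$ if $k=11$, and $\theta=4/(k+8)$ if $k\ge12$. In both cases $\theta\le4/(d+7)$. Define
$$\nu=\frac1{1-\theta},\qquad\mathsf w=\frac{k^2+7k-4+2\theta}{2k^2},\qquad\mathsf u=\frac{2+\nu(k+2)}{2k},$$
and take
$$h_{j+1}=h_j^\nu,\qquad W_j=h_j^{\mathsf w},\qquad u_j=h_j^{\mathsf u}.$$

We first check that $\nu/2\le\mathsf w\le\mathsf u\le\nu\mathsf w\le1$.

- The first inequality follows from $\nu\le1+4/k\le2\mathsf w$.
- Since $(\nu-1)(k+2)\ge3$, we have $k\mathsf u\ge(k+7)/2\ge k\mathsf w$.
- Also $k\mathsf u\le\nu(k+4)/2\le\nu k\mathsf w$.
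- For $k=11$, $\ \mathsf w<0.804<1-\theta$. For $k\ge12$, $\ \mathsf w\le\frac12+\frac7{2k}<0.8\le1-\theta$.

Thus (C1) holds and $\ell_j=h_j$. For large $N$, it follows that $h_j/h_0\le n_j\le h_j$. Condition (C2) holds because $k\mathsf w\ge1+k/2$ and $k\mathsf u=1+\nu(1+k/2)$.

For (C3), it suffices to show
$$\nu k\mathsf w\ge3\nu+\max\big\{(k-2)\mathsf w,\ (k-1)\mathsf u-1\big\}.$$
For the second entry of the maximum, substitution gives equality. For the first, the inequality reads $\mathsf w\,(2+\theta(k-2))\ge3$. When $k=11$, the left side exceeds $0.8\cdot3.755>3$. When $k\ge12$, it follows from
$$(k^2+7k-4)(3k+4)-3k^2(k+8)=k^2+16k-16>0.$$

So (13) applies with $n_J\ge N^{1-\nu^{-J}}$, where $J$ is an arbitrarily large constant. Taking $N\asymp\varepsilon^{-2}$ gives $\mathcal N_d(\varepsilon)\ge\varepsilon^{-4+o(1)}$.

Under (A3), we have $R_*^d=N^{1+k\mathsf w}$, so we may take $N\asymp\varepsilon^{-d/(1+k\mathsf w)}$. Finally,
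$$2>\frac d{1+k\mathsf w}=\frac{2d(d-1)}{d^2+7d-12+2\theta}\ge\underline\gamma_d-2.$$
Hence $\mathcal N_d^{\rm b}(\varepsilon)\ge\varepsilon^{-\underline\gamma_d+o(1)}$. ∎
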